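# Distribution of the Root Cause: The Only Identifiable Definition and Its Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

A diagnosis should end with a probability distribution for the root cause of the observed outcome. Lu, Geng, Li and Xie (2026) defined root causes at the individual level and identified their probabilities in monotone binary causal networks. Under their definition, however, an outcome may have several single-variable root causes or none. We ask which of all possible definitions can be identified from data. A definition may name any nonempty set of variables, possibly at random, using all potential outcomes of the individual. We require only that it ignore the names of variables, ignore redundant variables, and exclude an ineffective variable in one four-variable example. We prove that exactly one such definition is identifiable. It always names a single variable that has no cause of its own, with probabilities given by a Shapley–Shubik index. Every other definition is unidentified at almost every observed distribution once the network is large enough, even with experimental data. No additivity axiom is assumed. We give an identification formula and an exact sampler for the resulting distribution. We also prove that exactly two yes-or-no criteria with the same invariances are identifiable, one of which is that of Lu et al.

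**Keywords:** Causal attribution; Causes of effects; Identifiability; Monotonicity; Root cause analysis; Shapley–Shubik index

## 1 Introduction

When a plant shuts down or a patient falls ill, the investigator wants to know where the trouble started and how probable each candidate is. This requires a definition of the root cause for one individual, and the probabilities it induces must be recoverable from data. The usual practice is to propose a definition and then check whether it is identified. We show that the second requirement essentially determines the definition. Three lines of work lead to this question.

The first concerns causes of effects. Pearl (1999) identified the probability of necessity under monotonicity, and Lu et al. (2023) treated causes that affect one another. Zhou and Sun (2026) obtained sharp bounds for such effects without monotonicity. Lu et al. (2026) separated root causes from proximate causes and identified the probability of root cause (PRC). The PRCs of single variables do not form a distribution, because the underlying events can overlap and can all fail. These papers study quantities fixed in advance, and so leave open which other definitions could have been identified.

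The second divides an outcome among its causes using the value of Shapley (1953). It includes attributable risk in epidemiology (Cox, 1985; Eide and Gefeller, 1995) and root cause analysis of outliers (Budhathoki et al., 2022). Here the analyst chooses the players and the game, and the classical justification assumes additivity across games. Dubey (1975) replaced additivity by a transfer axiom for simple games, which Roth (1977) interpreted as indifference between lotteries. Individual-level attributions also tend to need further assumptions on the noise, such as an invertible structural model or the comonotonicity used by Gao and Zhao (2024).

The third asks what monotonicity identifies when a response has several arguments. Goff (2020) characterized the identified treatment effects with several binary instruments. The closest work to ours is Luo et al. (2026), who consider two risk factors that do not affect each other. They show that an apportionment rule is identified under a balance condition, and they give sharp bounds otherwise. Many rules satisfy their condition, and they leave the choice among them open.

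We settle this choice for networks of any size and shape. We do not assume that the root cause is a single variable, that it is uncaused, that it is computed from a game, or that attributions are additive. All four properties follow from identifiability and three elementary axioms.

Section 2 gives notation. Section 3 states the axioms and defines the distribution of the root cause. Section 4 contains its identification (Theorem 1), the main uniqueness result (Theorem 2), and the classification of yes-or-no criteria (Theorem 3). Section 5 gives two numerical examples and Section 6 discusses the scope of the results. Proofs are in the appendices.

## 2 Notation and Preliminaries

Let $X=(X_1,\dots,X_n)$ be binary variables in a causal order, with outcome $X_n=Y$. Write $\overline X_i=(X_1,\dots,X_{i-1})$, and let $\preceq$ be the coordinatewise order. The *mechanism* of $X_i$ for an individual is the function $f_i:\{0,1\}^{i-1}\to\{0,1\}$ that lists the potential outcomes $f_i(z)=(X_i)_{\overline X_i=z}$. Observed values and all other potential outcomes are obtained by recursive substitution. A *population* is a distribution of $(f_1,\dots,f_n)$ satisfying the following assumptions.

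**Assumption 1 (Monotonicity).** Every mechanism is nondecreasing.

**Assumption 2 (Independent Mechanisms).** The functions $f_1,\dots,f_n$ are independent.

Assumption 2 is the structural equation form of the no-confounding and cross-world independence assumptions of Lu et al. (2026). Put $q_i(z)=\mathbb E f_i(z)$. In identification statements we assume $0<q_i(z)<1$, so that
$$q_i(z)=\Pr(X_i=1\mid \overline X_i=z).$$
Then $q=(q_1,\dots,q_n)$ and the observed distribution determine each other. A quantity is *identified at* $q$ if it has the same value in all populations with that $q$. The distribution of $X$ under any intervention is a function of $q$, so knowing these distributions adds nothing.

A definition of the root cause should apply to any collection of variables. A *profile* is a finite set of binary variables, one of them designated as the outcome, together with a nondecreasing mechanism for each. Its individual causal diagram has an arrow $u\to w$ when the mechanism of $w$ depends on $u$. We require that this diagram be acyclic and that the outcome have no children. Parents and ancestors always refer to this diagram. Within a profile, a variable is

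- a *fault* if its mechanism is identically 1, so that it occurs without being caused by another variable;
- a *gate* if its mechanism is not constant;
- a *relay* of $u$ if its mechanism simply copies $u$;
- *barren* if it is not the outcome and has no children.

A fault need not be a root node of the population graph, and which variables are faults is in general unobserved.

Let $A$ be the set of faults. To *repair* a fault is to set it to 0 by intervention. For $S\subseteq A$, let $v(S)$ be the outcome when the faults outside $S$ are repaired. Then $v$ is nondecreasing, $v(\emptyset)=0$ and $v(A)=Y$.

When $Y=1$, a single variable $k$ is a root cause in the sense of Lu et al. (2026, Property 2(b)) exactly when
$$k\in A\quad\text{and}\quad v(A\setminus\{k\})=0. \tag{1}$$
For $k=Y$, this is their event that the outcome is its own root cause. The PRC is the probability of (1) given the evidence.

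## 3 Defining the Root Cause at the Individual Level: Axioms and Distribution

### 3.1 Conceptual foundations: a root cause and the root cause

**Example 1.** Let $X_1$ and $X_2$ be faults, and consider the four individuals in Table 1.

*Table 1: Four individuals with $X_1=X_2=Y=1$.*

| Type | Mechanism of $Y$ | Variables satisfying (1) |
|---|---|---|
| 1 | $x_1$ | $X_1$ |
| 2 | $x_2$ | $X_2$ |
| 3 | $x_1\wedge x_2$ | $X_1$ and $X_2$ |
| 4 | $x_1\vee x_2$ | none |

Since $x_1+x_2=(x_1\wedge x_2)+(x_1\vee x_2)$, an equal mixture of types 1 and 2 produces the same data as an equal mixture of types 3 and 4. In the first mixture everybody has exactly one root cause according to (1). In the second nobody does.

To speak of *the* root cause, we must decide cases such as types 3 and 4. We could name a smallest set of faults whose repair removes the outcome, or a minimal sufficient set, or all faults that play some part. We could also trace the diagram backwards from $Y$. The next definition allows all of these.

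### 3.2 Root cause rules

**Definition 1 (Root Cause Rule).** A root cause rule assigns to each profile with $Y=1$ a probability distribution on the nonempty sets of its variables. We write $\pi_K$ for the probability that the set $K$ is named, and put $\pi_K=0$ when $Y=0$.

Deterministic definitions are a special case. So are rules that divide responsibility among the variables in shares summing to one.

**Axiom 1 (Symmetry).** Renaming the variables renames the named set accordingly.

**Axiom 2 (Redundancy).** The distribution of the named set is unchanged when a barren variable is deleted, or when a relay of $u$ is merged into $u$.

Merging deletes the relay and substitutes $u$ for it in every mechanism. If the relay is the outcome, we merge only when $u$ has no other child, and $u$ becomes the outcome. Axiom 2 implies that the removed variable is never named. It says that recording an unrelated symptom, or recording the same event twice, does not change the diagnosis.

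**Axiom 3 (Screening).** In the profile where $X_1$ and $X_2$ are faults, $X_3=X_1\vee X_2$ and $Y=X_1\wedge X_3$, the named set never contains $X_2$.

This axiom concerns a single profile. In it, $X_2$ cannot affect $Y$ under any intervention on the other variables: if $X_1=0$ then $Y=0$, and if $X_1=1$ then $X_3$ ignores $X_2$.

These axioms are weak. They hold for every symmetric rule computed from $v$ after discarding the faults on which $v$ does not depend.

### 3.3 Definition and distribution of the root cause

**Definition 2 (Trigger Rule).** Start with all faults repaired, and restore them one at a time in a uniformly random order. The *trigger* is the fault whose restoration makes the outcome occur. The trigger rule names this fault.

Equivalently, repair the faults one after another in random order and name the repair that ends the outcome. A fault $k$ is the trigger with probability
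$$\tau_k=\sum_{S\subseteq A\setminus\{k\}}\frac{|S|!\,(|A|-|S|-1)!}{|A|!}\,\{v(S\cup\{k\})-v(S)\},$$
the index of Shapley and Shubik (1954) for $v$. We put $\tau_k=0$ for $k\notin A$.

The trigger rule satisfies Axioms 1–3. Merging a relay changes neither $A$ nor $v$, a barren fault does not affect $v$, and in Axiom 3 we have $v(S)=1\{X_1\in S\}$.

**Definition 3 (Distribution of the Root Cause).** For observed evidence $E=e$ that includes $Y=1$,
$$\operatorname{DRC}(X_k\Rightarrow Y\mid E=e)=\mathbb E(\tau_k\mid E=e),\qquad k=1,\dots,n.$$

These numbers are nonnegative and sum to one.

**Example 1 (continued).** For types 3 and 4, each fault is the trigger with probability $1/2$. Both mixtures therefore give the distribution $(1/2,1/2)$.

## 4 Identifiability of Root Cause Definitions

Fix a complete record $x$ with $x_n=1$. For $z\preceq x$ and $t\in[0,1]$, define
$$r_i(\overline z_i)=x_i\,\frac{q_i(\overline z_i)}{q_i(\overline x_i)},\qquad
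b_i(z;t)=\begin{cases} r_i(\overline z_i)-(1-t)\,r_i(0), & z_i=1,\\ 1-r_i(\overline z_i)+(1-t)\,r_i(0), & z_i=0,\end{cases}$$
and
$$g_k(t)=r_k(0)\sum_{z\preceq x:\ z_n=1}(2z_k-1)\prod_{i\ne k}b_i(z;t).$$

**Theorem 1 (Identification).** *Suppose Assumptions 1 and 2 hold.*

*(a) The DRC is identified at every $q$, and*
$$\operatorname{DRC}(X_k\Rightarrow Y\mid X=x)=\int_0^1 g_k(t)\,dt,\qquad \operatorname{PRC}(X_k\Rightarrow Y\mid X=x)=g_k(1). \tag{2}$$
*For partial evidence, average (2) with weights $\Pr(X=x\mid E=e)$.*

*(b) Draw independent uniform variables $U_i,V_i$ on $(0,1)$. For $i=1,\dots,n$:*

- *if $x_i=0$, set $T_i=\infty$;*
- *if $x_i=1$ and $V_i\le r_i(0)$, set $T_i=U_i$;*
- *otherwise let $T_i$ be the smallest finite $t\in\{T_1,\dots,T_{i-1}\}$ with $r_i(1\{T_1\le t\},\dots,1\{T_{i-1}\le t\})\ge V_i$.*

*The index $k$ with $T_n=U_k$ is an exact draw from the DRC given $X=x$. One draw uses $O(n\log n)$ evaluations of $q$.*

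Only the causal order and the observed distribution are needed, and part (b) avoids the exponential sum in $g_k$. If every $q_i$ is an affine function of $z$, as in a causal chain, the DRC equals the PRC. Indeed, such a $q$ arises from a population of constants and relays, in which each outcome traces back to exactly one fault.

Our main result is that no other rule can be identified.

**Theorem 2 (Uniqueness).** *Let $\pi$ be a root cause rule that satisfies Axioms 1–3 and is not the trigger rule. Then for every sufficiently large $n$ there is a set $K$ such that*
$$\Pr(K\text{ is named}\mid Y=1)$$
*is identified only on a set of $q$ of Lebesgue measure zero. In particular, the trigger rule is the only identifiable rule satisfying Axioms 1–3.*

**Corollary.** *Under Axioms 1–3, an identifiable rule never names two variables jointly, never names a variable that has an individual cause, and depends on the profile only through $A$ and $v$. No deterministic rule is identifiable.*

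The root condition of Lu et al. (2026) is thus a consequence of identifiability. Rules based on smallest repair sets or minimal sufficient sets are not identified, and neither is any other normalized power index of $v$ that satisfies the axioms.

The proof begins by showing that identifiability forces
$$\pi_K(f)+\pi_K(g)=\pi_K(f\wedge g)+\pi_K(f\vee g) \tag{3}$$
whenever one mechanism is varied and the others are held fixed. With two parents, (3) is the balance condition of Luo et al. (2026). Without intermediate variables, it is the transfer axiom of Dubey (1975).

In a network, however, (3) constrains only one mechanism at a time, and it does not imply that the rule depends only on $v$. The main work is to extend the single example in Axiom 3 to all networks. We do this by showing that a fault can be replaced by a variable with a nearly deterministic onset time, and then using an auxiliary variable as a clock.

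None of the three axioms can be omitted, and neither can monotonicity.

**Property 1.** *(a) If any one of Axioms 1–3 is dropped, there is an identifiable rule other than the trigger rule. (b) If Assumption 1 is dropped, no rule satisfying Axiom 2 is identifiable, even for $n=2$.*

One might instead give up asking for *the* root cause, and ask only whether each variable is *a* root cause. A *root cause criterion* assigns to each profile with $Y=1$ a possibly empty set of declared variables, and declares $Y$ when $Y$ is the only variable. Axioms 1 and 2 apply to the declared set. We require identification only of the marginal probabilities $\Pr(X_k\text{ is declared}\mid Y=1)$.

**Theorem 3 (Yes-or-No Criteria).** *Exactly two root cause criteria satisfy Axioms 1 and 2 and are identifiable:*

*(a) the necessary faults, $\{k\in A: v(A\setminus\{k\})=0\}$;*

*(b) the sufficient faults, $\{k\in A: v(\{k\})=1\}$.*

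*Given $X=x$, they declare $X_k$ with probabilities $g_k(1)$ and $g_k(0)$, respectively. Every other criterion satisfying Axioms 1 and 2 has, for all sufficiently large $n$, a marginal probability that is unidentified at almost every $q$.*

Theorem 3 does not use Axiom 3. It characterizes the single-variable definition of Lu et al. (2026) as the only identifiable criterion that declares a root cause for type 3 of Table 1. It also shows that their definition's silence on type 4 is unavoidable: no identifiable criterion satisfying Axioms 1 and 2 declares a root cause for both types.

## 5 Numerical Examples

### 5.1 Loss of cooling

Let $X_1$ denote pump failure, $X_2$ a blocked line, $X_3$ loss of cooling and $Y$ shutdown. Suppose $X_1$ and $X_2$ are independent, and take the illustrative values
$$q_3(0,0)=0.16,\quad q_3(1,0)=0.72,\quad q_3(0,1)=0.76,\quad q_3(1,1)=0.80.$$
The probability of shutdown is $0.09$ when $X_3=0$ and $0.90$ when $X_3=1$, whatever the values of $X_1$ and $X_2$. If all four events are observed, then
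$$g_1(t)=0.9\{0.05t+0.70(1-t)\},\quad g_2(t)=0.9\{0.10t+0.75(1-t)\},\quad g_3(t)=0.18,\quad g_4(t)=0.10.$$

*Table 2: Results under the evidence $(X_1,X_2,X_3,Y)=(1,1,1,1)$.*

| | $X_1$ | $X_2$ | $X_3$ | $Y$ | Total |
|---|---|---|---|---|---|
| Necessary fault (PRC) | 0.0450 | 0.0900 | 0.1800 | 0.1000 | 0.415 |
| Sufficient fault | 0.6300 | 0.6750 | 0.1800 | 0.1000 | 1.585 |
| DRC | 0.3375 | 0.3825 | 0.1800 | 0.1000 | 1.000 |

Either upstream fault usually suffices, so each is rarely necessary. Among single variables, the PRC therefore ranks the proximate variable $X_3$ first. The DRC ranks $X_2$ first and places probability $0.72$ on the two upstream faults.

### 5.2 Two populations with the same data

Let $X_1,\dots,X_{10}$ be independent root nodes, and let $J$ be uniform on $\{1,\dots,9\}$ across individuals. In population I, $Y=X_1\wedge X_{J+1}$. In population II, $Y=X_1\wedge 1\{X_2+\dots+X_{10}\ge J\}$. In both, the risk of the outcome is $x_1(x_2+\dots+x_{10})/9$.

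*Table 3: Probability of naming $X_1$ when all variables equal 1.*

| Rule | Population I | Population II |
|---|---|---|
| Uniform over the faults on which $v$ depends | 0.5 | 0.1 |
| Uniform over the smallest sets whose repair removes $Y$ | 0.5 | 0.9 |
| Trigger rule | 0.5 | 0.5 |

All three rules satisfy Axioms 1–3, and they agree on every individual in population I. Only the trigger rule gives an answer determined by the data.

## 6 Discussion

In the model of Lu et al. (2026), identifiability leaves very little freedom in defining root causes. Under the stated axioms, there is one way to obtain a distribution for the root cause, and there are two ways to obtain a yes-or-no verdict on each variable. All three are computed from the same polynomials $g_k$.

The random order in Definition 2 divides the attribution among faults that act together. It is not a claim about the order in which they occurred. Nor need repairing the trigger alone remove the outcome; the PRC remains the right quantity for that question.

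The uniqueness theorem concerns definitions that depend only on the individual's potential outcomes. It does not cover definitions that also use population frequencies, repair costs or observed onset times. Classifying those is a natural next problem, as are the cases of hidden confounding and non-binary variables.

## A Two Lemmas

Fix a causal order, and let $\mathcal M_i$ be the set of nondecreasing Boolean functions on $\{0,1\}^{i-1}$. Call a real function $\Phi$ on $\mathcal M_1\times\dots\times\mathcal M_n$ *modular* if it satisfies (3) in each argument.

Every $f\in\mathcal M_i$ has an expansion $f(z)=\sum_B c_B\prod_{j\in B}z_j$. Hence $f$ is an affine combination of the zero function and conjunctions, where the empty conjunction is 1. If $f$ is not constant, then $c_\emptyset=0$ and $\sum_Bc_B=1$, so nonempty conjunctions suffice.

**Lemma 1.** *(a) A modular $\Phi$ is, in each argument, the restriction of an affine function of the table $(f(z))_z$. (b) If $\Phi$ is not modular, the set of $q$ at which $\mathbb E\Phi$ is identified has measure zero.*

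*Proof.* (a) Identify $f$ with the upper set $U=\{z:f(z)=1\}$, and put $U_z=\{z':z'\succeq z\}$. If $z$ is minimal in $U$, then (3) applied to $U\setminus\{z\}$ and $U_z$ gives
$$\Phi(U)-\Phi(U\setminus\{z\})=\Phi(U_z)-\Phi(U_z\setminus\{z\})=:c(z).$$
By induction, $\Phi(f)=\Phi(0)+\sum_z c(z)f(z)$.

(b) Suppose (3) fails for $f,g\in\mathcal M_i$ and some values of the other mechanisms. For signed measures $\nu=(\nu_j)_{j\ne i}$ of total mass one, let $\Delta(\nu)$ be the integral of
$$\Phi(f)+\Phi(g)-\Phi(f\wedge g)-\Phi(f\vee g)$$
with respect to $\prod_{j\ne i}\nu_j$. This is a polynomial in $\nu$, and it is nonzero at some $\nu^0$.

The map from $\nu_j$ to its mean table is affine. It is onto, because $\mathcal M_j$ contains zero and all conjunctions. It therefore has an affine right inverse $s_j$ whose range contains $\nu_j^0$. Writing $s(q)=(s_j(q_j))_{j\ne i}$, we see that $\Delta(s(q))$ is a nonzero polynomial in $q$. So for almost every admissible $q$, we have $\Delta(s(q))\ne0$ and every $q_j$ is strictly increasing. Fix such a $q$.

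Any nondecreasing table $p$ with values in $[0,1]$ is the mean of the random mechanism $1\{p(\cdot)\ge V\}$, where $V$ is uniform. Let $u_j$ be the mean of the uniform distribution on $\mathcal M_j$. For small $\epsilon>0$, the table $(q_j-\epsilon u_j)/(1-\epsilon)$ is nondecreasing with values in $[0,1]$. Hence each $q_j$ is the mean of a distribution $\nu'_j$ with full support.

For $j\ne i$, put $\nu_j^\lambda=(1-\lambda)\nu_j'+\lambda s_j(q_j)$, which also has mean $q_j$. The polynomial $\lambda\mapsto\Delta(\nu^\lambda)$ is nonzero at $\lambda=1$. It is therefore nonzero at some $\lambda$ so small that all $\nu_j^\lambda$ are probability distributions.

Now add $\eta(\delta_f+\delta_g-\delta_{f\wedge g}-\delta_{f\vee g})$ to $\nu'_i$, with $\eta>0$ small. This gives a second population with the same $q$, and changes $\mathbb E\Phi$ by $\eta\Delta(\nu^\lambda)\neq0$. ∎

**Lemma 2.** *Let $\Phi\ge0$ be modular.*

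*(a) With the other mechanisms fixed, the set of mechanisms at which $\Phi$ vanishes is closed under $\wedge$ and $\vee$.*

*(b) Let $G$ be a set of gates of a profile $\omega$. Then $\Phi(\omega)\le\kappa\max_{\omega'}\Phi(\omega')$, where $\omega'$ ranges over the profiles obtained by replacing each gate in $G$ by a relay of one of its parents. The constant $\kappa$ depends only on the mechanisms of the gates in $G$.*

*Proof.* By (3), both $\Phi(f\wedge g)$ and $\Phi(f\vee g)$ are at most $\Phi(f)+\Phi(g)$. This gives (a). For (b), write the mechanism of each gate in $G$ as a formula in its parents using $\wedge$ and $\vee$, and apply the inequality repeatedly, one gate at a time. We may take $\kappa$ to be the product of the numbers of leaves of these formulas. ∎

## B Proof of Theorem 1

(a) Fix a profile. Independently keep each fault $i$ with probability $t_i$, and repair it otherwise. Let $Z$ be the resulting state. Given $\overline Z_i=\overline z_i$, the probability that $Z_i=1$ is
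$$p_i(\overline z_i)=f_i(\overline z_i)-(1-t_i)f_i(0).$$
Hence the outcome occurs with probability
$$H(t_1,\dots,t_n)=\sum_{z:\,z_n=1}\ \prod_{i=1}^n\bigl[z_i\,p_i(\overline z_i)+(1-z_i)\{1-p_i(\overline z_i)\}\bigr]. \tag{4}$$

This is the multilinear extension of $v$ (Owen, 1972). The derivative $\partial_kH$ is zero for $k\notin A$. For $k\in A$ it is the probability that $v(S\cup\{k\})-v(S)=1$, where $S$ is the set of other faults that are kept.

Generate the random order in Definition 2 by independent uniform onset times, and condition on the onset time of $k$. This gives
$$\tau_k=\int_0^1\partial_kH(t,\dots,t)\,dt.$$
Similarly, $\partial_kH(1,\dots,1)$ and $\partial_kH(0,\dots,0)$ are the indicators of the two criteria in Theorem 3. All three quantities vanish when $Y=0$. All three are modular, because (4) is affine in each mechanism.

The event $X=x$ is the intersection of the events $f_i(\overline x_i)=x_i$, so the mechanisms remain independent given $X=x$. On this event, monotonicity implies that only states $z\preceq x$ contribute to (4). For these states $f_i(\overline z_i)\le f_i(\overline x_i)$, and so
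$$\mathbb E\{f_i(\overline z_i)\mid X=x\}=r_i(\overline z_i).$$
Taking conditional expectations in (4) and differentiating gives $\mathbb E\{\partial_kH(t,\dots,t)\mid X=x\}=g_k(t)$. This proves (2) and the formulas in Theorem 3.

(b) By (a), the DRC can be computed in any population with the given $q$. Choose $f_i(z)=1\{q_i(z)\ge V_i'\}$ with independent uniform $V_i'$, as in the threshold model of Kempe et al. (2003).

Given $X=x$, the variables $V_i=V_i'/q_i(\overline x_i)$ with $x_i=1$ are independent and uniform. Such an $X_i$ is a fault exactly when $V_i\le r_i(0)$. Restore each fault $i$ at time $U_i$. By induction on $i$, the time at which $X_i$ becomes 1 is $T_i$. Thus $T_n$ is the onset time of the trigger.

The minimum defining $T_i$ exists because $r_i(\overline x_i)=1$. Bisection finds it with $O(\log n)$ evaluations. ∎

## C Proof of Theorem 2

If some $\pi_K$ is not modular for some $n$, adding barren variables shows that the same is true for every larger $n$. The conclusion then follows from Lemma 1(b), since $\Pr(Y=1)$ is identified. We therefore assume that every $\pi_K$ is modular, and prove that $\pi$ is the trigger rule.

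**Step 1: Only single faults are named.** The trigger rule is also modular. By Lemma 1(a), it suffices to compare the two rules on profiles whose mechanisms are all conjunctions or zero. If $Y=1$ in such a profile, every ancestor of $Y$ equals 1, so none has the zero mechanism. The remaining variables can be deleted by Axiom 2. It therefore suffices to treat profiles consisting only of faults and gates. If the outcome is a fault, deletion leaves only the outcome, and both rules name it.

For a profile of faults and gates, let $\Phi$ be the sum of $\pi_K$ over all $K$ other than the singletons $\{a\}$, $a\in A$. If every gate is a relay, deleting and merging reduces the profile to one of its faults, so $\Phi=0$. Lemma 2(b) gives $\Phi=0$ in general.

From now on, a *network* is an acyclic collection of faults and gates with no designated outcome. For a nondecreasing function $h$ of its variables, let $\phi_a[h]$ be the probability that $\{a\}$ is named when an outcome with mechanism $h$ is appended. Let $\tau_a[h]$ be the same probability for the trigger rule. For a set $P$ of faults, write $\phi_P=\sum_{a\in P}\phi_a$, and define $\tau_P$ likewise. We use three facts.

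- By Lemma 1(a) and $\phi_a[0]=0$, the map $\phi_a[\cdot]$ extends to a linear functional on all real functions of the variables.
- We have $\phi_a[h]=0$ unless $a$ is an ancestor of the outcome.
- The sum of $\phi_a[h]$ over all faults is one when $h$ is not constant.

We must show that $\phi_a[h]=\tau_a[h]$.

**Step 2: Networks without gates.** If $h$ is the conjunction of a nonempty set $B$ of faults, deletion and symmetry give $\phi_a[h]=1\{a\in B\}/|B|=\tau_a[h]$. By linearity, $\phi_a[h]=\tau_a[h]$ whenever $h$ depends only on faults. This is the classical argument of Shapley and Dubey.

**Step 3: A measure on states.** Suppose the network has two parts with no arrows between them. Let $z$ denote the state of the first part. Let $C$ be a variable of the second part, and let $P$ be the set of faults of that part.

For $h=h(z,C)$, the functional $\phi_P[h]$ vanishes when $h$ does not depend on $C$. Writing $h=h(z,0)+C\{h(z,1)-h(z,0)\}$, we obtain
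$$\phi_P[h]=\sum_z\mu(z)\{h(z,1)-h(z,0)\} \tag{5}$$
for some numbers $\mu(z)$.

The function $h_z(z',C)=1\{z'\succeq z,\ z'\ne z\}+C\,1\{z'=z\}$ is nondecreasing, and $\mu(z)=\phi_P[h_z]$. Hence each $\mu(z)$ is a nonnegative modular function of the mechanisms in the network.

**Step 4: Networks with one gate.** Suppose the only gate is $M$, with mechanism $f$. Write $\phi_a[h;f]$ to display this mechanism. We claim that
$$\phi_c[h;f]=\tau_c[h;f]\quad\text{for every fault $c$ on which $f$ does not depend.} \tag{6}$$

For distinct faults $a$ and $b$, Axiom 3 gives
$$\phi_b[a\wedge M;\,a\vee b]=0. \tag{7}$$
Modularity in $h$, merging and Step 2 then give $\phi_b[a\vee M;\,a\vee b]=\phi_b[M;\,a\vee b]=1/2$. Modularity in $f$ now gives
$$\phi_b[a\vee M;\,a\wedge b]=\phi_b[a\vee M;\,a]+\phi_b[a\vee M;\,b]-\tfrac12=0. \tag{8}$$

Let $f$ be the conjunction of a nonempty set $B$ of faults, with $c\notin B$. We first show that
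$$\phi_b[c\wedge M;\,f]=\frac1{|B|+1}\qquad(b\in B). \tag{9}$$
For $|B|=1$ this follows from merging and Step 2. Otherwise let $D$ be the conjunction of $B\setminus\{b\}$, and let $a$ range over $B\setminus\{b\}$.

For every $j\in B$ we have $\phi_b[a\vee M;\,a\wedge j]=0$. For $j=b$ this is (8), and for $j\ne b$ the fault $b$ is barren. Lemma 2(a), applied to the mechanism of $M$, gives $\phi_b[a\vee M;\,f]=0$. Since
$$D\vee(c\wedge M)=(D\vee c)\wedge\bigwedge_a(a\vee M),$$
Lemma 2(a), applied to the outcome, gives $\phi_b[D\vee(c\wedge M);\,f]=0$. Also $\phi_b[D;f]=0$. By modularity,
$$\phi_b[c\wedge M;\,f]=\phi_b[h_0;\,f],\qquad\text{where } h_0=D\wedge c\wedge M.$$

Next, $h_0=(D\wedge c)\wedge(a\wedge M)$, so (7) and Lemma 2(a) give $\phi_b[h_0;\,a\vee b]=0$. Since $D\vee b=\bigwedge_a(a\vee b)$, it follows that $\phi_b[h_0;\,D\vee b]=0$. Also $\phi_b[h_0;\,D]=0$. As $f=D\wedge b$, modularity gives $\phi_b[h_0;\,f]=\phi_b[h_0;\,b]$. This equals $1/(|B|+1)$ by merging and Step 2, which proves (9).

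Because the probabilities sum to one, (9) implies
$$\phi_c[c\wedge M;\,f]=\frac1{|B|+1}. \tag{10}$$

Now apply Step 3 with second part $\{c\}$. Write the measure as $\mu(z,m)$, where $z$ is the state of the other faults and $m$ is the state of $M$. The marginal $s(z)=\mu(z,0)+\mu(z,1)$ does not depend on $f$, because $M$ is barren when the outcome ignores it. If $M$ is a relay of $j$, merging gives $\mu(z,m)=s(z)1\{m=z_j\}$.

Suppose $z_j=1$ for all $j\in B$. Then $\mu(z,0)$ vanishes when $M$ is a relay of any $j\in B$, so it vanishes at $f$ by Lemma 2(a). Thus $\mu(z,1)\ge s(z)f(z)$ for every $z$. The left side sums to $1/(|B|+1)$ by (10), and the right side has the same sum by Step 2. Therefore
$$\mu(z,1)=s(z)f(z)\quad\text{for all } z.$$

Both sides are affine in $f$, so the identity extends from conjunctions to every nonconstant $f$ that does not depend on $c$. Thus $\mu(z,m)=s(z)1\{m=f(z)\}$. By (5), substituting $f(z)$ for $M$ in $h$ leaves $\phi_c$ unchanged. It also leaves $\tau_c$ unchanged, so Step 2 proves (6).

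**Step 5: An auxiliary gate.** Take any network, with state $z$. Add a set $P$ of new faults and a gate $C$ whose parents lie in $P$. We claim that
$$\phi_P[h]=\tau_P[h]\quad\text{for every nondecreasing } h=h(z,C). \tag{11}$$

Let $\mu$ be as in (5). Let $M$ be a gate of the original network, with mechanism $f$, and consider
$$h^+=f(z)\vee(M\wedge C),\qquad h^-=M\vee\{f(z)\wedge C\}.$$
By (5), $\phi_P[h^+]+\phi_P[h^-]$ is the $\mu$-measure of the set of states with $z_M\ne f(z)$.

Replace $C$ and every original gate other than $M$ by a relay of one of its parents, and merge these relays. The network now has the single gate $M$, whose mechanism $f'$ is a function of the original faults. The outcome becomes $f'\vee(M\wedge c)$ or $M\vee(f'\wedge c)$ for some $c\in P$. Under any repairs this outcome equals $f'$, so $\tau_c=0$, and (6) gives $\phi_c=0$. The other faults in $P$ are barren. Lemma 2(b) therefore gives $\phi_P[h^+]=\phi_P[h^-]=0$.

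Since $M$ was arbitrary, $\mu$ is concentrated on states in which every gate obeys its mechanism. By (5), we may replace each original gate in $h$ by its value as a function of the faults, without changing $\phi_P$. This does not change $\tau_P$ either.

The original gates can now be deleted, leaving $C$ as the only gate. By (6), $\phi_c=\tau_c$ for every fault $c\notin P$. Both rules have the same total probability, so (11) follows.

**Step 6: General profiles.** Let $\omega$ be a profile of faults and gates, with fault set $A$ and with outcome a gate $W$. We replace each fault by many small ones, in the spirit of Aumann and Shapley (1974).

Fix an integer $L$ and $\theta\in(0,1)^A$. For each $a\in A$, add a set $P_a$ of $L$ new faults. Turn $a$ into a gate that equals 1 when at least $\lceil L\theta_a\rceil$ members of $P_a$ equal 1. Call the resulting profile $\omega_{L,\theta}$.

For $y\in\{0,1\}^L$,
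$$\frac1L\sum_{m=1}^L1\{y_1+\dots+y_L\ge m\}=\frac1L\sum_{j=1}^Ly_j.$$
That is, the average of the threshold mechanisms equals the average of the relays. If every $a$ is a relay of a member of $P_a$, merging, deleting and renaming recover $\omega$. Lemma 1(a) therefore gives
$$\phi_a(\omega)=\int_{(0,1)^A}\phi_{P_a}(\omega_{L,\theta})\,d\theta\qquad\text{for every }L. \tag{12}$$

Fix $\theta$ with distinct coordinates. Let $a^*$ be the trigger in $\omega$ when each fault $a$ is restored at time $\theta_a$. We show that
$$\phi_{P_a}(\omega_{L,\theta})\to0\quad\text{as } L\to\infty,\qquad\text{for every } a\ne a^*. \tag{13}$$

Choose $\theta_0$ strictly between $\theta_a$ and $\theta_{a^*}$. Regard $\omega_{L,\theta}$ as a network. Add a set $P_0$ of $L$ new faults, and a gate $C$ that equals 1 when at least $\lceil L\theta_0\rceil$ of them equal 1. This gate is the clock.

Give all faults independent uniform onset times, and let $T_u$ be the time at which variable $u$ becomes 1. By convergence of order statistics, $T_C\to\theta_0$ and $T_b\to\theta_b$ in probability for every $b\in A$. Hence $T_W\to\theta_{a^*}$ in probability.

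By Axiom 2, modularity and $\phi_{P_a}[C]=0$,
$$\phi_{P_a}(\omega_{L,\theta})=\phi_{P_a}[W]=\phi_{P_a}[W\vee C]+\phi_{P_a}[W\wedge C]. \tag{14}$$

Suppose first that $\theta_a<\theta_0<\theta_{a^*}$. By (11),
$$\phi_{P_a}[W\vee C]\le1-\phi_{P_0}[W\vee C]=\Pr(T_W<T_C)\to0.$$

For the second term of (14), apply Lemma 2(b) to the gates of the original profile $\omega$, including $W$. The constant $\kappa$ does not depend on $L$. When these gates are relays, merging turns the outcome into $b\wedge C$ for some $b\in A$. If $b\ne a$, then $\phi_{P_a}[b\wedge C]=0$. If $b=a$, then (11), with $a$ as the auxiliary gate, gives $\phi_{P_a}[a\wedge C]=\Pr(T_a>T_C)$. Thus
$$\phi_{P_a}[W\wedge C]\le\kappa\Pr(T_a>T_C)\to0.$$

If instead $\theta_{a^*}<\theta_0<\theta_a$, the same two arguments give
$$\phi_{P_a}[W\wedge C]\le\Pr(T_W>T_C)\to0,\qquad \phi_{P_a}[W\vee C]\le\kappa\Pr(T_a<T_C)\to0.$$
This proves (13).

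Since the probabilities sum to one, $\phi_{P_a}(\omega_{L,\theta})\to1\{a=a^*(\theta)\}$ for almost every $\theta$. Bounded convergence in (12) gives
$$\phi_a(\omega)=\int_{(0,1)^A}1\{a=a^*(\theta)\}\,d\theta=\tau_a(\omega).\qquad∎$$

## D Proof of Theorem 3

Both criteria satisfy Axioms 1 and 2. Appendix B shows that they are modular and identified.

Let $\sigma_k$ be the indicator that a given criterion declares $k$, with $\sigma_k=0$ when $Y=0$. As in Appendix C, we may assume that every $\sigma_k$ is modular and consider only profiles of faults and gates. A relay is never declared, so by Lemma 2(b) no gate is declared. If the outcome is a fault, it alone is declared. It remains to determine $\sigma_k[h]$ for a fault $k$ of a network and a nonconstant $h$.

For distinct faults $k$ and $b$, modularity gives $\sigma_k[k\wedge b]+\sigma_k[k\vee b]=1$. By Axioms 1 and 2, one of the following cases holds for all such pairs.

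- If $\sigma_k[k\wedge b]=1$, put $\psi=1-\sigma_k$, and let $z^*$ be the state when $k$ alone is repaired.
- If $\sigma_k[k\vee b]=1$, put $\psi=\sigma_k$, and let $z^*$ be the state when all faults except $k$ are repaired.

In either case, $\psi$ and $1-\psi$ are nonnegative and modular. We must show that
$$\psi[h]=h(z^*)\quad\text{for every nonconstant nondecreasing } h. \tag{15}$$

It suffices to prove (15) for $h=u\wedge w$ and $h=u\vee w$, where $u$ and $w$ are variables of the network, possibly equal. To see this, suppose $h(z^*)=0$ and write $h$ as a disjunction of conjunctions. Each conjunction contains a variable $u$ with $z_u^*=0$, so it is a conjunction of pairs $u\wedge w$ at which $\psi$ vanishes. Lemma 2(a) gives $\psi[h]=0$. If $h(z^*)=1$, interchange $\wedge$ and $\vee$ and use $1-\psi$.

We prove the statement for pairs by induction on the number of gates. Without gates, it holds by the choice of $\psi$ and $z^*$. Otherwise let $M$ be a gate with no children in the network, and let $f$ be its mechanism. Pairs not involving $M$ are covered by deleting $M$. Merging the outcome into $M$ gives $\psi[M]=\psi[f]=z_M^*$.

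Let $w\ne M$. If $z_w^*=0$, then $\psi[M\wedge w]$ vanishes whenever $M$ is replaced by a relay, by merging and the induction hypothesis. It therefore vanishes at $f$, by Lemma 2(b). If $z_w^*=1$, the same argument shows that $1-\psi[M\vee w]=0$. In each case the remaining value follows from
$$\psi[M\wedge w]+\psi[M\vee w]=z_M^*+z_w^*.$$
This completes the induction. ∎

## E Proof of Property 1

(a) *Without Axiom 1*, restore the faults in a fixed order of their names. The indicator that $k$ is named is $\partial_kH$ evaluated at $t_i=1\{i\text{ precedes }k\}$. Its expectation is identified as in Appendix B.

*Without Axiom 2*, always name the outcome.

*Without Axiom 3*, label each fault by itself, and process the gates that equal 1 in a causal order. Each such gate draws its own independent uniformly random order of the labels. It switches on its labelled parents, one label at a time, and takes the label at which its mechanism becomes 1. Name the label of the outcome. This rule satisfies Axioms 1 and 2.

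Fix the random orders and the labels of the earlier variables. The indicator that $X_i$ receives its own label is $f_i(0)$, and the indicator that it receives none is $1-f_i(\overline x_i)$. For any other label, the indicator has the form $f_i(z')-f_i(z)$ with $z\preceq z'$ fixed. Summing products of these indicators over all labellings shows that the rule is affine in each mechanism. It is therefore identified by Assumption 2. In the profile of Axiom 3 it names $X_2$ with probability $1/4$, so it is not the trigger rule.

(b) Let $n=2$ and $0<\Pr(X_1=1)<1$. In one population, let the mechanism of $Y$ be the constant 0 or the constant 1, with equal probabilities. In another, let it be $x_1$ or $1-x_1$, with equal probabilities. The two populations have the same $q$. By Axiom 2, $\{X_1\}$ is never named in the first. In the second it is named whenever $X_1=1$ and $Y$ is a relay of $X_1$, which has positive probability. ∎
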